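\documentclass[10pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\usepackage{algorithm,algorithmic}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dA}{\,d\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rea}{Re}

\begin{document}
\title{Exactly optimal stochastic conjugate gradients for least squares and the price of finite termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much of the speed of the conjugate gradient method can be kept when only minibatch gradients are available.
For high-dimensional Gaussian least squares with any limiting spectrum, we find the exact asymptotic trade-off between iterations, samples, and accuracy over all algorithms.
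It is the value of a linear program over logarithmic potentials, and it is attained by a conjugate-gradient-type recurrence whose polynomials are orthogonal on a set in the complex plane.
As an application, consider $k$ distinct eigenvalues and condition number $\kappa$, where $\sqrt{\log\kappa}\ll k\ll\log^2\kappa$.
Exact conjugate gradients terminate in $k$ steps, but halving the error with minibatch gradients takes $\exp\{(1+o(1))(\frac92k\log\kappa)^{1/3}\}$ samples per dimension in the worst case.
\end{abstract}

\section{Introduction}\label{sec:intro}
Training with minibatch gradients consumes two resources, sequential iterations and data samples.
Larger batches exchange one for the other, and the exchange rate depends on the optimizer \cite{mccandlish,zhang}.
Least squares is the standard model in which optimizers are compared in this respect.

With exact gradients, the benchmark on this model is the conjugate gradient (CG) method \cite{hs}.
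Its advantage over momentum methods is that it exploits the whole spectrum of the Hessian.
Its rate of convergence is given by the Green function of the spectrum \cite{dtt}, and it terminates after $k$ steps if there are only $k$ distinct eigenvalues.

Many stochastic algorithms try to inherit this advantage \cite{jin,ki,sato,tatzel}.
Kobayashi and Iiduka \cite{ki} put CG directions into Adam and AMSGrad \cite{adam,amsgrad}.
Their algorithm, CoBA, damps the CG term, and its regret bound is essentially that of AMSGrad.
They close by asking for a stochastic direction whose expectation is a deterministic CG direction, and for step sizes that give faster convergence.
Both requests lead to one question: \emph{for a given spectrum, how much of the speed of CG can any stochastic algorithm keep?}

The closest earlier work is that of Yarotsky \cite{corner}, which builds on \cite{memory}.
He identifies stationary linear methods with contours in the complex plane, writes their noise amplification as a contour integral, and optimizes a family of contours for power-law spectra.
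Our noise functional is his integral, extended from contours to measures.
His optimality result is within that family of methods.
Jain et al.\ \cite{jain} prove accelerated rates for least squares in terms of two condition numbers.
Lower bounds against all randomized algorithms are known for exact matrix--vector products \cite{chewi,dem,shamir}, and we use the random rotation technique of that literature.
Finally, Greenbaum \cite{greenbaum} showed that rounding errors act on CG as if each eigenvalue were spread over an interval.
Musco, Musco, and Sidford \cite{mms} showed that $O(\log^2\kappa)$ such intervals can force polynomials of degree $\kappa^{1/5}$, and they note that this is not a lower bound for algorithms.

In the present study, we answer the question for Gaussian least squares in high dimension.
\begin{itemize}
\item For every limiting spectrum, the best error exponent that can be reached with $n$ iterations and $s$ samples per dimension is the value $V(n,s)$ of a linear program (Theorem \ref{thm:main}).
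The upper and lower bounds agree, including the constant, along the whole trade-off curve.
The lower bound allows arbitrary nonlinear and randomized updates and adaptive batch sizes.
\item The exponent is attained by a CG-type recurrence (Algorithm \ref{alg}).
It can also be attained without knowing the spectrum (Theorem \ref{thm:adapt}).
\item Finite termination is replaced by the sharp law $\exp\{(1+o(1))(\frac92k\log\kappa)^{1/3}\}$ (Theorem \ref{thm:k}).
In particular, the unbiased CG directions asked for in \cite{ki} must, in the worst case, have a cost or a variance that is superpolynomial in $k$.
\end{itemize}

Section \ref{sec:mp} defines the model and the linear program.
Section \ref{sec:pa} gives the algorithm and the main theorems.
Section \ref{sec:app} evaluates the linear program in two settings, and Section \ref{sec:ccl} lists what remains open.
The proofs are in the appendices.

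\section{Mathematical Preliminaries}\label{sec:mp}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $d\mathcal{A}$ for area measure on $\C$, and $\log^+:=\max\{\log,0\}$.
Sums over roots of a polynomial count multiplicities.
The letters $C$ and $c_0$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$.
Their values may change from line to line.

Let $\nu$ be a probability measure with compact support $S\subset[1,\kappa]$.
For each $N$, let $D_N$ be an $N\times N$ diagonal matrix with eigenvalues in $S$, and assume that the empirical distribution of these eigenvalues converges weakly to $\nu$.

\subsection{Minibatch gradient methods for least squares}
\begin{problem}\label{prob}
Let $A:=U^\top D_NU$, where the orthogonal matrix $U$ is unknown, and let $\bm{x}^\star\in\R^N$ be unknown.
Starting from $\bm{x}_0$,
\[
\text{minimize } f(\bm{x}):=\tfrac12\Ex_{\bm{a}\sim\mathcal{N}(0,A)}\langle\bm{a},\bm{x}-\bm{x}^\star\rangle^2=\tfrac12\|A^{1/2}(\bm{x}-\bm{x}^\star)\|^2 .
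\]
\end{problem}

In one \emph{round}, an algorithm chooses a point $\bm{x}$ and a batch size $B\ge1$.
For fresh independent $\bm{a}_1,\dots,\bm{a}_B\sim\mathcal{N}(0,A)$, it receives the minibatch gradient and the minibatch loss,
\[
\bm{g}:=\frac1B\sum_{i=1}^B\langle\bm{a}_i,\bm{x}-\bm{x}^\star\rangle\bm{a}_i
\qquad\text{and}\qquad
\frac1{2B}\sum_{i=1}^B\langle\bm{a}_i,\bm{x}-\bm{x}^\star\rangle^2 .
\]
An algorithm has \emph{budget} $(n,s)$ if it uses at most $n$ rounds and at most $sN$ samples in total.
It may know $D_N$ and may be randomized.
Its choices and its output $\hat{\bm{x}}$ are arbitrary measurable functions of what it has seen.
Thus Adam, CoBA, and nonlinear CG with any update parameter are included, as long as each gradient uses fresh samples.

Let $R_N(n,s)$ be the infimum of the numbers $R\ge0$ for which some algorithm with budget $(n,s)$ satisfies
\[
\Ex f(\hat{\bm{x}})\le R^2f(\bm{x}_0)\qquad\text{for all }U\text{ and }\bm{x}^\star .
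\]
As in \cite{cmw}, we let $N\to\infty$ with the budget fixed.
Some restriction on the number of rounds is necessary, since $N$ rounds with $B=1$ determine $\bm{x}^\star$ by Gaussian elimination.

\subsection{Conjugate gradient methods and logarithmic potentials}
The iterates of exact CG satisfy $\bm{x}_t-\bm{x}^\star=q_t(A)(\bm{x}_0-\bm{x}^\star)/q_t(0)$, where the $q_t$ are the orthogonal polynomials of the spectral measure of $\nabla f(\bm{x}_0)$.
The growth of such polynomials is described by potentials; see \cite{ransford} for the standard facts used below.

Call a function $u$ on $\C$ \emph{admissible} if $u\ge0$, $u=0$ on a neighborhood of $S$, and
\[
u(z)=\text{const}+\int\log|z-w|\,d\mu_u(w)
\]
for a finite positive measure $\mu_u$ with compact support.
Define its \emph{mass} and its \emph{noise cost} by
\[
M(u):=\mu_u(\C),\qquad E(u):=\int E_\lambda(u)\,d\nu(\lambda),\qquad\text{where}\quad E_\lambda(u):=\int\frac{\lambda^2}{|w-\lambda|^2}\,d\mu_u(w).
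\]
The linear program of this paper is
\begin{equation}\label{eq:V}
V(n,s):=\sup\{u(0):\ u\text{ admissible},\ M(u)\le n,\ E(u)\le s\}.
\end{equation}
The function $V$ is nondecreasing, concave, and homogeneous of degree one.

We will use three facts.
First, since $u$ vanishes near each $\lambda\in S$,
\begin{equation}\label{eq:flat}
u(0)=\int\log\Bigl|\frac{w}{w-\lambda}\Bigr|\,d\mu_u(w),\qquad\int\frac{d\mu_u(w)}{w-\lambda}=0 .
\end{equation}
Second, by Jensen's formula, the mean of $u$ on the circle $|z-\lambda|=\varrho$ is $\int\log^+(\varrho/|w-\lambda|)\,d\mu_u(w)$.
Integrating this against $4\lambda^2\varrho^{-3}d\varrho$ gives
\begin{equation}\label{eq:area}
E_\lambda(u)=\frac{2\lambda^2}{\pi}\int\frac{u(z)}{|z-\lambda|^4}\dA(z).
\end{equation}
Third, if $p$ is a polynomial with $|p|<1$ on $S$, then $\log^+|p|$ is admissible and has mass $\deg p$.
Indeed, $\log^+|p|$ is the average of $\log|p-c|$ over $|c|=1$.
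Hence its measure is the average over $|c|=1$ of the counting measures of the roots of $p=c$.

We also need the following one-variable case of the Ohsawa--Takegoshi extension theorem.
\begin{theorem}[\cite{ot}]\label{thm:ot}
For every subharmonic function $u$ on $\C$ with $u(0)>-\infty$, there is an entire function $\varphi$ with $\varphi(0)=e^{u(0)}$ and $\int|\varphi|^2e^{-2u}(1+|z|^2)^{-2}\dA\le C$.
\end{theorem}

\section{Proposed algorithm}\label{sec:pa}
Algorithm \ref{alg} is specified by real polynomials $q_0,\dots,q_n$ with $\deg q_t=t$ and $q_t(0)\ne0$.
Define $h_{lt}$ and $b_{tl}(\lambda)$ by
\begin{equation}\label{eq:hb}
zq_t(z)=\sum_{l\le t+1}h_{lt}q_l(z),\qquad\frac{q_t(z)-q_t(\lambda)}{z-\lambda}=\sum_{l<t}b_{tl}(\lambda)q_l(z),
\end{equation}
and put
\[
\gamma_{lt}:=\sum_{j\le l}h_{jt}q_j(0),\qquad
\omega_l:=\sum_{t>l}\int\lambda^2b_{tl}(\lambda)^2d\nu(\lambda),\qquad
K(z):=\sum_{t\le n}|q_t(z)|^2 .
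\]
Setting $z=0$ in \eqref{eq:hb} shows that $\gamma_{tt}=-h_{t+1,t}q_{t+1}(0)\neq0$.
The number $\omega_l$ measures how much the noise of round $l$ is amplified later, and it sets the batch size.

\begin{algorithm}
\caption{Stochastic conjugate gradients with complex nodes}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bm{x}_0$, polynomials $q_0,\dots,q_n$, $\delta\in(0,1]$, and numbers $\beta_t>(1+\delta)\omega_t$
\FOR{$t=0,\dots,n-1$}
\STATE $\bm{g}_t:=$ minibatch gradient at $\bm{x}_t$ with batch size $B_t:=\lceil\beta_tN\rceil$
\STATE $\bm{d}_t:=-\gamma_{tt}^{-1}\bigl(q_t(0)\bm{g}_t+\sum_{l<t}\gamma_{lt}\bm{d}_l\bigr)$
\STATE $\bm{x}_{t+1}:=\bm{x}_t+\bm{d}_t$
\ENDFOR
\RETURN $\hat{\bm{x}}:=K(0)^{-1}\sum_{t\le n}q_t(0)^2\bm{x}_t$
\end{algorithmic}
\end{algorithm}

The coefficients are deterministic, so $\Ex\bm{d}_t$ is exactly the direction that the recurrence produces from exact gradients.
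With the CG polynomials, these would be the deterministic CG steps.
We use different polynomials.
From a nearly optimal $u$ in \eqref{eq:V}, we build a finite set of nodes in $\C\setminus S$ and orthonormalize $1,z,z^2,\dots$ on those nodes (Lemma \ref{lem:poly}).
The following theorem, proved in Appendix \ref{apx:main}, shows that this choice is optimal.

\begin{theorem}\label{thm:main}
For every $\nu$ and all $n,s>0$, the following hold.
\begin{enumerate}
\item[(i)] No algorithm exceeds the exponent $V$:
\[
\liminf_{N\to\infty}R_N(n,s)\ge e^{-V(n,s)} .
\]
\item[(ii)] Algorithm \ref{alg}, with suitable polynomials, attains it:
\[
\lim_{T\to\infty}\frac1T\log\Bigl(\limsup_{N\to\infty}R_N(Tn,Ts)\Bigr)=-V(n,s).
\]
\end{enumerate}
\end{theorem}

In words, the optimal method places roots in the complex plane, and a root at $w$ costs one round and $N\int\lambda^2|w-\lambda|^{-2}d\nu(\lambda)$ samples.
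A bound for finite budgets is given in \eqref{eq:finite}.

As $s\to\infty$, $V(n,s)$ increases to $n$ times the Green function of $\C\setminus S$ at $0$, which is the classical rate of CG \cite{dtt}.
For finite $s$, \eqref{eq:flat} and the concavity of the logarithm give
\[
V(n,s)\le\frac n2\log\Bigl(1+\frac sn\Bigr).
\]
Equality holds for $A=I$, as shown by $u(z)=n\log^+\bigl(|z-1-\theta|/\sqrt{\theta+\theta^2}\bigr)$ with $\theta=n/s$.
If all batches must have the same size $\beta N$, splitting large batches shows that the best exponent per round lies between $\frac12V(1,\beta)$ and $V(1,\beta)$.

Exact CG does not need to know the spectrum.
The next theorem shows that this knowledge does not affect the exponent here either.
Its proof, in Appendix \ref{apx:adapt}, searches over instances of Algorithm \ref{alg} and is not meant to be practical.

\begin{theorem}\label{thm:adapt}
Let $n,s>0$.
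There are algorithms with budgets $(Tn,Ts)$ that use no information about $\nu$, $\kappa$, or $D_N$ and that satisfy, for every $\nu$ and every $v<V(n,s)$,
\[
\lim_{T\to\infty}\limsup_{N\to\infty}\sup_{U,\bm{x}^\star}\Pr\bigl[f(\hat{\bm{x}})>e^{-2Tv}f(\bm{x}_0)\bigr]=0 .
\]
\end{theorem}

\section{Applications}\label{sec:app}
\subsection{Few distinct eigenvalues}
When $S$ has $k$ points, exact CG finds $\bm{x}^\star$ in $k$ steps for every $\kappa$.
The following theorem gives the stochastic counterpart; see Appendix \ref{apx:k} for the proof.

\begin{theorem}\label{thm:k}
Let $k,\kappa\to\infty$ with $\log\kappa=o(k^2)$ and $k=o(\log^2\kappa)$, and put
\[
\Lambda:=\Bigl(\frac92\,k\log\kappa\Bigr)^{1/3}.
\]
\begin{enumerate}
\item[(i)] There is $T=e^{(1+o(1))\Lambda}$ such that $\limsup_NR_N(T,T)\le1/2$ for every $\nu$ supported on at most $k$ points of $[1,\kappa]$.
\item[(ii)] If $\nu$ is uniform on $\{\kappa^{i/k}:1\le i\le k\}$, then $V(n,s)\le s\,e^{-(1-o(1))\Lambda}$, uniformly in $n$ and $s$.
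Hence, for every $n$, the bound $\liminf_NR_N(n,s)\le1/2$ requires $s\ge e^{(1-o(1))\Lambda}$.
\end{enumerate}
\end{theorem}

For example, the eigenvalues $e,e^2,\dots,e^k$ with equal multiplicities cost $\exp\{((9/2)^{1/3}+o(1))k^{2/3}\}$ samples per dimension.
This is superpolynomial in $k$, but smaller than any fixed power of $\kappa$.

The theorem also limits unbiased CG directions.
For the spectrum in (ii), suppose that an algorithm with budget $(n,s)$ produces $k$ steps whose expectations are the deterministic CG steps.
Their sum leads to a point $\hat{\bm{x}}$ with $\Ex\hat{\bm{x}}=\bm{x}^\star$.
Suppose that $\Ex f(\hat{\bm{x}})\le\sigma^2f(\bm{x}_0)$ on all instances with large $N$, where $\sigma>0$.
Averaging $m:=\lceil e^2\sigma^2\rceil$ independent runs gives $R_N(mn,ms)\le1/e$, so $V(mn,ms)\ge1$ by Theorem \ref{thm:main}(i).
Therefore,
\[
s\,\lceil e^2\sigma^2\rceil\ge e^{(1-o(1))\Lambda}.
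\]

\subsection{A bound for every spectrum}
One explicit test function in \eqref{eq:V}, given in Appendix \ref{apx:sqrt}, yields the following bound.

\begin{theorem}\label{thm:sqrt}
For every $\nu$,
\[
V(n,s)\ge c_0\min\Bigl\{\frac{n}{\sqrt\kappa},\ \frac{s}{\log(4\kappa)\int\sqrt\lambda\,d\nu}\Bigr\}.
\]
\end{theorem}

Asymptotically, each digit of accuracy thus costs $O(\sqrt\kappa)$ rounds and $O(\log(4\kappa)\tr A^{1/2})$ samples.
For Gaussian features, the accelerated method of \cite{jain} is guaranteed to need about $\sqrt{N\tr A}$ samples per digit, although it uses far less memory.
We always have $\tr A^{1/2}\le\sqrt{N\tr A}$.
The ratio is of order $\kappa^{1/4}$ when a fraction $\kappa^{-1/2}$ of the eigenvalues is of order $\kappa$ and the others are of order one.

\section{Conclusion and Future Work}\label{sec:ccl}
We identified the exact trade-off between rounds, samples, and accuracy for high-dimensional Gaussian least squares with any limiting spectrum.
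It is attained by moving the orthogonality of CG from the spectrum into the complex plane.
Finite termination does not survive, and we found the sharp law that replaces it.

Algorithm \ref{alg} stores all past directions, and we do not know how much memory the optimal exponent requires.
It would also be useful to have a practical rule that computes the coefficients from observed inner products, as exact CG does.
Finally, our model has noiseless labels and fresh samples, and the exact trade-offs with label noise or with reused samples remain open.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{apx:main}
Throughout, $\bm{r}_t:=A^{1/2}(\bm{x}_t-\bm{x}^\star)$.
We start with the error of Algorithm \ref{alg}.

\begin{lemma}\label{lem:scheme}
Fix the polynomials, $\delta$, and the $\beta_t$ in Algorithm \ref{alg}.
For all large $N$ and all $U$, $\bm{x}^\star$, and $\bm{x}_0$,
\[
\Ex f(\hat{\bm{x}})\le\Bigl(1+\frac1\delta\Bigr)\frac{\max_SK}{K(0)}f(\bm{x}_0).
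\]
\end{lemma}
\begin{proof}
Put $\bm{y}_t:=q_t(0)\bm{r}_t$ and $\bm{\xi}_t:=q_t(0)A^{1/2}(\bm{g}_t-\nabla f(\bm{x}_t))$.
Since $\sum_{l\le t+1}h_{lt}q_l(0)=0$, summation by parts turns the update into $\sum_{l\le t+1}h_{lt}q_l(0)(\bm{x}_l-\bm{x}^\star)=q_t(0)\bm{g}_t$.
That is,
\[
\sum_{l\le t+1}h_{lt}\bm{y}_l=A\bm{y}_t+\bm{\xi}_t .
\]
Taking divided differences in the first identity of \eqref{eq:hb} gives $\sum_lh_{lt}b_{lj}(\lambda)=\lambda b_{tj}(\lambda)+\mathbf{1}_{j=t}$, where $b_{lj}:=0$ for $j\ge l$.
By induction,
\[
\bm{y}_t=q_t(A)\bm{r}_0+\sum_{l<t}b_{tl}(A)\bm{\xi}_l .
\]
The $\bm{\xi}_l$ are martingale differences.
For a standard Gaussian $\bm{z}$, the vector $\langle\bm{z},\bm{r}\rangle\bm{z}$ has covariance $\|\bm{r}\|^2I+\bm{r}\bm{r}^\top$.
Hence
\[
\Ex\|b_{tl}(A)\bm{\xi}_l\|^2\le\frac{\Ex\|\bm{y}_l\|^2}{B_l}\Bigl(\tr\bigl(A^2b_{tl}(A)^2\bigr)+\max_{\lambda\in S}\lambda^2b_{tl}(\lambda)^2\Bigr).
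\]
The sum of the right side over $t$ is $(\omega_l/\beta_l+o(1))\Ex\|\bm{y}_l\|^2$ as $N\to\infty$.
So, for large $N$, the quantity $Y:=\sum_t\Ex\|\bm{y}_t\|^2$ satisfies $Y\le\|\bm{r}_0\|^2\max_SK+Y/(1+\delta)$.
Finally, $A^{1/2}(\hat{\bm{x}}-\bm{x}^\star)=K(0)^{-1}\sum_tq_t(0)\bm{y}_t$, and the Cauchy--Schwarz inequality gives $2\Ex f(\hat{\bm{x}})\le Y/K(0)$.
\end{proof}

Next, we turn a potential into polynomials.

\begin{lemma}\label{lem:poly}
Let $u$ be admissible and vanish within distance $2\varepsilon$ of $S$, where $0<\varepsilon\le1$.
Put $M:=M(u)$, $E:=E(u)$, and $\Theta:=\kappa(2+M+E)/\varepsilon$.
For each $\delta\in(0,1]$, there are polynomials $q_0,\dots,q_n$ with rational coefficients, $\deg q_t=t$, and $q_t(0)\neq0$ such that
\[
n\le2M+2,\qquad\sum_l\omega_l\le2(1+\delta)^6(E+3),\qquad\frac{\max_SK}{K(0)}\le\Theta^{C_\delta}e^{-4u(0)} .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a polynomial below the potential.}
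Replacing $u(z)$ by $(u(z)+u(\bar z))/2$ preserves the hypotheses and the values $M$, $E$, and $u(0)$, so we assume $u(\bar z)=u(z)$.
Take $\varphi$ from Theorem \ref{thm:ot} and replace it by $(\varphi(z)+\overline{\varphi(\bar z)})/2$.
Since $u\le M\log(1+|z|)+O(1)$, the integral bound forces $\varphi$ to be a real polynomial of degree less than $M+1$.

Let $S_\varepsilon$ be the open $\varepsilon$-neighborhood of $S$.
The mean value inequality on discs of radius $\varepsilon$ gives $|\varphi|\le\Theta^C$ on $S_\varepsilon$.
For $z\notin S_\varepsilon$ and $\lambda\in S$, we have $\lambda^2|z-\lambda|^{-4}\le\Theta^C(1+|z|^2)^{-2}$.
So, for a large absolute constant $C_1$, the polynomial $p:=\Theta^{-C_1}\varphi$ satisfies
\[
|p|\le\tfrac12\ \text{ on }S_\varepsilon,\qquad
\frac{2\lambda^2}{\pi}\int_{\C\setminus S_\varepsilon}\frac{|p|^2e^{-2u}}{|z-\lambda|^4}\dA\le1\quad(\lambda\in S).
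\]
Put $e(\lambda):=E_\lambda(\log^+|p|)$.
The function $\log^+|p|$ vanishes on $S_\varepsilon$ and is at most $u+|p|^2e^{-2u}$ everywhere.
Thus \eqref{eq:area} gives $e(\lambda)\le E_\lambda(u)+1$, and so $\int e\,d\nu\le E+1$.

\emph{Step 2: the nodes.}
Let $H:=C_2\delta^{-2}\log\Theta$ for a large absolute constant $C_2$, and let
\[
\Omega:=\{c\in\C:\ \pi/4\le\arg c\le3\pi/4,\ \ 3/\delta\le|c|\le3e^H/\delta\}.
\]
If $p(0)\le6e^H/\delta$, then $e^{u(0)}\le\Theta^{C_\delta}$, and the lemma holds with $n=0$ and $q_0=1$.
We therefore assume $p(0)>2|c|$ for all $c\in\Omega$.
In particular, $p$ is not constant.

For $\lambda\in S$, consider the function $c\mapsto\sum_{p(w)=c}\lambda^2|w-\lambda|^{-2}$.
It is continuous on $|c|\ge1$ and tends to $0$ at infinity.
It is subharmonic on $|c|>1$, because away from the finitely many critical values of $p$ it is locally a sum of squared moduli of holomorphic functions.
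Its mean on $|c|=1$ is $e(\lambda)$, and the Poisson kernel is at most $(|c|+1)/(|c|-1)$.
Hence
\begin{equation}\label{eq:poisson}
\sum_{p(w)=c}\frac{\lambda^2}{|w-\lambda|^2}\le(1+\delta)e(\lambda)\qquad(c\in\Omega,\ \lambda\in S).
\end{equation}

For a noncritical value $c\in\Omega$, let $W$ be the set of roots of the real polynomial $\Pi:=(p-c)(p-\bar c)$.
These roots are simple, lie outside $S_\varepsilon$, and number fewer than $2M+2$.
Put $R:=4\kappa\sqrt{M+1}$ and $m(w):=1+|w|^2/R^2$.
Let $q_0,\dots,q_n$, with $n:=|W|-1$, be the orthonormal polynomials for $\langle g,h\rangle:=\sum_{w\in W}m(w)g(w)\overline{h(w)}$.
They are real because $W$ and $m$ are invariant under conjugation.

Let $\mathcal{L}_w(z):=\Pi(z)/(\Pi'(w)(z-w))$ be the Lagrange polynomials.
The polynomials $\mathcal{L}_w/\sqrt{m(w)}$ form a second orthonormal basis, so
\begin{equation}\label{eq:K}
K(z)=\sum_{w\in W}\frac{|\mathcal{L}_w(z)|^2}{m(w)},\qquad m(w)K(w)=1\quad(w\in W).
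\end{equation}
For $\lambda\in S$, we have $|\Pi(\lambda)|\le2|c|^2$, while $|\Pi(0)|\ge p(0)^2/4$.
Consequently,
\[
\Bigl|\frac{\mathcal{L}_w(\lambda)}{\mathcal{L}_w(0)}\Bigr|=\Bigl|\frac{\Pi(\lambda)}{\Pi(0)}\Bigr|\frac{|w|}{|w-\lambda|}\le\frac{8|c|^2}{p(0)^2}\Bigl(1+\frac\kappa\varepsilon\Bigr)\le\Theta^{C_\delta}e^{-2u(0)} .
\]
By \eqref{eq:K}, this proves the bound on $\max_SK/K(0)$ for every such $c$.

\emph{Step 3: the choice of $c$.}
Since $|\Pi'(w)|=|c-\bar c||p'(w)|\ge|c||p'(w)|$, \eqref{eq:K} gives
\[
K(\lambda)\le8|c|^2\sum_{p(w)=c}\frac{1}{|p'(w)|^2|w-\lambda|^2m(w)}\qquad(\lambda\in S).
\]
Average this over the probability measure $2\dA(c)/(\pi H|c|^2)$ on $\Omega$ and substitute $c=p(w)$.
If $C_2$ is large enough, the average of $K(\lambda)$ is at most
\[
\frac{16}{\pi H}\int_{|w-\lambda|\ge\varepsilon}\frac{d\mathcal{A}(w)}{|w-\lambda|^2m(w)}\le\frac{C\log\Theta}{H}\le\delta^2 .
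\]
We can therefore fix a noncritical $c\in\Omega$ with
\begin{equation}\label{eq:goodc}
\int(e(\lambda)+1)K(\lambda)\,d\nu(\lambda)\le\delta^2(E+2).
\end{equation}

\emph{Step 4: the noise amplification.}
By orthonormality and \eqref{eq:hb},
\[
\sum_l\omega_l=\int\sum_t\sum_{w\in W}m(w)\lambda^2\Bigl|\frac{q_t(w)-q_t(\lambda)}{w-\lambda}\Bigr|^2d\nu(\lambda).
\]
Minkowski's inequality and \eqref{eq:K} yield
\[
\Bigl(\sum_l\omega_l\Bigr)^{1/2}\le\Bigl(\int\sum_{w\in W}\frac{\lambda^2}{|w-\lambda|^2}d\nu\Bigr)^{1/2}+\Bigl(\int K(\lambda)\sum_{w\in W}\frac{m(w)\lambda^2}{|w-\lambda|^2}d\nu\Bigr)^{1/2}.
\]
By \eqref{eq:poisson}, the first integral is at most $2(1+\delta)(E+1)$.
In the second, the nodes with $|w|\le R$ have $m(w)\le2$, and each other node contributes at most $8\kappa^2/R^2=1/(2M+2)$ to the inner sum.
So the inner sum is at most $8(e(\lambda)+1)$, and \eqref{eq:goodc} bounds the second integral by $8\delta^2(E+2)$.
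Altogether,
\[
\sum_l\omega_l\le2(1+3\delta)^2(E+2)\le2(1+\delta)^6(E+2).
\]
Both $\sum_l\omega_l$ and $\max_SK/K(0)$ are continuous in the coefficients of the $q_t$.
A small perturbation makes these coefficients rational and every $q_t(0)$ nonzero.
\end{proof}

Taking $\beta_t$ rational and close to $(1+\delta)\omega_t$, the two lemmas give
\begin{equation}\label{eq:finite}
\limsup_{N\to\infty}R_N\bigl(2M+2,\ 2(1+\delta)^7(E+4)\bigr)\le\Theta^{C_\delta}e^{-2u(0)} .
\end{equation}

We turn to the lower bound.
The next lemma will extract a potential from an arbitrary run of an algorithm.

\begin{lemma}\label{lem:schur}
Let $H$ be a strictly lower triangular matrix and $\bm{v}$ a vector.
Put $\bm{q}(z):=(I+zH)^{-1}\bm{v}$ and $G(z):=(I+zH)^{-1}H$.
Let $q_*$ be the last entry of $\bm{q}$ and $G_*$ the last row of $G$.
If $c\ne q_*(\lambda)$, then
\[
\Bigl(\sum_{q_*(w)=c}\frac1{|w-\lambda|^2}\Bigr)^{1/2}\le\|G(\lambda)\|_F+\frac{\|\bm{q}(\lambda)\|\,\|G_*(\lambda)\|}{|c-q_*(\lambda)|}.
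\]
\end{lemma}
\begin{proof}
The matrix $I+(z-\lambda)G(\lambda)=(I+\lambda H)^{-1}(I+zH)$ has determinant one and maps $\bm{q}(z)$ to $\bm{q}(\lambda)$.
In particular, $(z-\lambda)G_*(\lambda)\bm{q}(z)=q_*(\lambda)-q_*(z)$.
Let $X:=G(\lambda)+\bm{q}(\lambda)G_*(\lambda)/(c-q_*(\lambda))$.
The formula for the determinant of a rank-one update gives
\[
\det\bigl(I+(z-\lambda)X\bigr)=1+\frac{(z-\lambda)G_*(\lambda)\bm{q}(z)}{c-q_*(\lambda)}=\frac{c-q_*(z)}{c-q_*(\lambda)} .
\]
Hence the nonzero eigenvalues of $X$ are the numbers $1/(\lambda-w)$ with $q_*(w)=c$.
By Schur's inequality, the sum of their squared moduli is at most $\|X\|_F^2$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $n\ge0$ be an integer, $s>0$, and $\delta\in(0,1]$.
There are distributions of $(U,\bm{x}^\star)$ under which, for any algorithms with budget $(n,s)$, with probability tending to one as $N\to\infty$,
\[
\frac12\log\frac{f(\bm{x}_0)}{f(\hat{\bm{x}})}\le(1+\delta)^5V(n,s)+\log\frac{8(n+1)}\delta .
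\]
\end{lemma}
\begin{proof}
We may take $\bm{x}_0=\bm{0}$.
By adding rounds with $B=1$, we may assume that there are exactly $n$ rounds and at most $sN+n$ samples.

\emph{Step 1: the instance.}
Put $\Gamma:=2(n+1)^2$.
There is a positive continuous function $\psi$ on $S$ with $\int\psi\,d\nu=1$ such that
\begin{equation}\label{eq:design}
\max_Sq^2\le\Gamma\int q^2\psi\,d\nu\qquad\text{for all real polynomials $q$ of degree at most }n .
\end{equation}
To see this, let $d\le n+1$ be the dimension of the space of restrictions of these polynomials to $S$.
Choose $z_1,\dots,z_d\in S$ to maximize the absolute determinant of evaluations of a basis.
Cramer's rule gives $\max_S|q|\le\sum_i|q(z_i)|$.
Now let $\psi\,d\nu$ be weakly close to the uniform measure on these points, which is possible because $S$ is the support of $\nu$.

Let $U$ be Haar distributed.
We describe the run in the eigenbasis, that is, we multiply all vectors of the algorithm by $U$ and write $A$ for $D_N$.
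In this basis, choose $\bm{x}^\star$ so that $\bm{r}_0=N^{-1/2}\psi(A)^{1/2}\bm{\eta}_0$, where $\bm{\eta}_0$ is a standard Gaussian vector independent of $U$.
Then $\|\bm{r}_0\|\to1$ in probability.
Denote the queries by $\bm{x}_1,\dots,\bm{x}_n$ and the output by $\bm{x}_{n+1}$, and put $\rho_t:=\|\bm{r}_t\|$.

\emph{Step 2: the gradients.}
Suppose that $\rho_t>0$, and put $\bm{e}:=\bm{r}_t/\rho_t$.
Write the features of round $t$ as $A^{1/2}\bm{z}_i$, and let $\chi_t:=(\sum_i\langle\bm{z}_i,\bm{e}\rangle^2)^{1/2}$.
Conditioning on the numbers $\langle\bm{z}_i,\bm{e}\rangle$ shows that we may write
\[
\sum_i\langle\bm{z}_i,\bm{e}\rangle\bm{z}_i=\chi_t^2\bm{e}+\chi_t(\bm{\eta}_t-\langle\bm{\eta}_t,\bm{e}\rangle\bm{e}),
\]
where $\bm{\eta}_t$ is standard Gaussian and independent of $\chi_t$ and of the past.
Thus $\bm{g}_t$ is almost surely a scalar multiple of
\[
A^{1/2}(\bm{r}_t+\rho_t\bm{\eta}_t/\tau_t),\qquad\tau_t:=\chi_t-\langle\bm{\eta}_t,\bm{e}\rangle .
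\]
If $\rho_t=0$, the same holds with any unit vector $\bm{e}$.
Given the past, $\tau_t^2$ has mean $B_t+1$ and variance $6B_t+2$.
Put $\beta_t:=\tau_t^2/N$.
Chebyshev's inequality for the martingale $\sum_t(\tau_t^2-B_t-1)$ gives $\sum_{t\le n}\beta_t\le(1+\delta)s$ with probability tending to one.

\emph{Step 3: the queries.}
We generate $U$ only as it is needed.
At any time, $U$ has been revealed on a subspace $\mathcal{E}$.
Given everything generated so far, it is a uniformly random isometry from $\mathcal{E}^\perp$ to $(U\mathcal{E})^\perp$.

When the algorithm chooses its $t$-th point, we draw a fresh standard Gaussian $\bm{\zeta}_t$.
If the point has a component outside $\mathcal{E}$, we map the direction of this component to the normalized projection of $\bm{\zeta}_t$ onto $(U\mathcal{E})^\perp$.
When $\bm{g}_t$ has a component outside $U\mathcal{E}$, we choose the preimage of its direction uniformly in the unit sphere of $\mathcal{E}^\perp$.
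In both cases we enlarge $\mathcal{E}$ accordingly.
The oracle's answer in the eigenbasis depends on $U$ only through the revealed part, so this procedure gives the correct joint law.
It shows that
\[
\bm{x}_t\in\operatorname{span}\{\bm{\zeta}_1,\dots,\bm{\zeta}_t,\bm{g}_1,\dots,\bm{g}_{t-1}\}\qquad(1\le t\le n+1),
\]
where all the vectors $\bm{\eta}_l$ and $\bm{\zeta}_l$ are independent.

Hence there are a random strictly lower triangular matrix $H$ of order $n+1$ and random scalars $c_{tl}$ such that
\[
\bm{r}_t=\bm{r}_0-\sum_{l<t}H_{tl}A(\bm{r}_l+\rho_l\bm{\eta}_l/\tau_l)+\sum_{l\le t}c_{tl}A^{1/2}\bm{\zeta}_l .
\]
Put $\bm{p}(z):=(I+zH)^{-1}\bm{1}$ and $G(z):=(I+zH)^{-1}H$.
Solving the triangular system gives
\begin{equation}\label{eq:expand}
\bm{r}_t=p_t(A)\bm{r}_0-\sum_{l<t}\frac{\rho_l}{\tau_l}AG_{tl}(A)\bm{\eta}_l+\sum_{l\le t}A^{1/2}\pi_{tl}(A)\bm{\zeta}_l,
\end{equation}
where $p_t$, $G_{tl}$, and $\pi_{tl}$ are polynomials of degree at most $n$.

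\emph{Step 4: an inequality valid for all coefficients.}
Let $\mathcal{H}$ be the space of functions on $S$ spanned by $\lambda^j$, $\lambda^{j+1/2}$, and $\psi^{1/2}\lambda^j$ for $0\le j\le n+1$.
List the vectors $\bm{\eta}_l$ and $\bm{\zeta}_l$ as $\bm{v}_1,\dots,\bm{v}_{2n+2}$.
For $\phi,\phi'\in\mathcal{H}$, the variable $N^{-1}\langle\phi(A)\bm{v}_i,\phi'(A)\bm{v}_j\rangle$ has variance $O(1/N)$, and its mean tends to $\mathbf{1}_{i=j}\int\phi\phi'd\nu$.
The limiting form is positive definite, and $\mathcal{H}$ has finite dimension.
So, with probability tending to one,
\[
\frac{1+\delta}{N}\Bigl\|\sum_i\phi_i(A)\bm{v}_i\Bigr\|^2\ge\sum_i\int\phi_i^2\,d\nu\qquad\text{simultaneously for all }\phi_i\in\mathcal{H}.
\]
Because the bound is simultaneous, it applies to the random coefficients in \eqref{eq:expand} and gives
\begin{equation}\label{eq:row}
(1+\delta)\rho_t^2\ge\int p_t^2\psi\,d\nu+\sum_{l<t}\frac{\rho_l^2}{\beta_l}\int\lambda^2G_{tl}(\lambda)^2d\nu .
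\end{equation}
Every $\rho_t$ is positive on this event.
Otherwise, at the first $t$ with $\rho_t=0$, the polynomials $p_t$ and $G_{tl}$ would all vanish on $S$, which contradicts $p_t(\lambda)=1-\lambda\sum_lG_{tl}(\lambda)$.

\emph{Step 5: the potential.}
Put $\beta_{n+1}:=\delta s$ and $\Delta:=\operatorname{diag}(\sqrt{\beta_t}/\rho_t)$.
We apply Lemma \ref{lem:schur} to $\Delta H\Delta^{-1}$ and $\Delta\bm{1}$.
The corresponding vector and matrix are $\bm{q}=\Delta\bm{p}$ and $\tilde G=\Delta G\Delta^{-1}$, and \eqref{eq:row} becomes
\[
\int q_t^2\psi\,d\nu+\sum_l\int\lambda^2\tilde G_{tl}^2\,d\nu\le(1+\delta)\beta_t\qquad(1\le t\le n+1).
\]
Let $s':=(1+\delta)^3s$ and $Q^2:=\Gamma(1+\delta)\beta_{n+1}$.
Summing over $t$, or taking $t=n+1$, and using \eqref{eq:design}, we obtain
\[
\int\lambda^2\|\tilde G\|_F^2\,d\nu\le s',\quad\max_S\|\bm{q}\|^2\le\Gamma s',\quad\int\lambda^2\|\tilde G_*\|^2d\nu\le\frac{Q^2}\Gamma,\quad\max_S|q_*|\le Q .
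\]
For $|c|=(1+1/\delta)Q$, Lemma \ref{lem:schur} and Minkowski's inequality give
\[
\Bigl(\int\sum_{q_*(w)=c}\frac{\lambda^2}{|w-\lambda|^2}d\nu\Bigr)^{1/2}\le\sqrt{s'}+\frac{\sqrt{s'}\,Q}{|c|-Q}=(1+\delta)\sqrt{s'} .
\]
Thus $u:=\log^+\bigl(|q_*|/((1+1/\delta)Q)\bigr)$ is admissible, with $M(u)\le n$ and $E(u)\le(1+\delta)^5s$.
Since $q_*(0)=\sqrt{\beta_{n+1}}/\rho_{n+1}$,
\[
\log\frac1{\rho_{n+1}}-\log\frac{4(n+1)}\delta\le u(0)\le(1+\delta)^5V(n,s).
\]
Finally, $\|\bm{r}_0\|\le2$ with probability tending to one.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Suppose that $R_N(n,s)<e^{-v}$ for infinitely many $N$, where $v>V(n,s)$.
Running an algorithm $j$ times in succession gives budget $(jn,js)$ and $\Ex f(\hat{\bm{x}})\le e^{-2jv}f(\bm{x}_0)$ on every instance.
By Markov's inequality, $\frac12\log(f(\bm{x}_0)/f(\hat{\bm{x}}))\ge jv-\log2$ with probability at least $3/4$.
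Lemma \ref{lem:lower} then gives
\[
jv\le(1+\delta)^5jV(n,s)+\log\bigl(16(jn+1)/\delta\bigr).
\]
This fails when $\delta$ is small and $j$ is large.

(ii) Part (i) and homogeneity give one inequality.
For the other, fix $\delta$ and a feasible $u$ in \eqref{eq:V}, and apply \eqref{eq:finite} to $Tu/(2(1+\delta)^8)$.
For large $T$, the budget is within $(Tn,Ts)$ and $\log\Theta=O(\log T)$.
Hence
\[
\limsup_NR_N(Tn,Ts)\le\exp\{-T(1+\delta)^{-8}u(0)+O(\log T)\}.
\]
Let $T\to\infty$, then let $\delta\to0$, and take the supremum over $u$.
\end{proof}

\section{Proof of Theorem \ref{thm:adapt}}\label{apx:adapt}
\begin{proof}
A \emph{candidate} consists of rational polynomials and positive rational $\beta_t$ for Algorithm \ref{alg}, an integer $T_0$, and a rational \emph{claim} $v'>0$.
We require only that it use at most $T_0n$ rounds and that $\sum_t\beta_t<T_0s$.
Fix an enumeration of all candidates; it does not depend on $\nu$.

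Given a large $T$, keep the first $\lfloor\log T\rfloor$ candidates.
Put $P:=\lfloor\sqrt T\rfloor$ and $T_1:=(1-1/\log T)T/P$, and run $P$ phases.
In each phase, take a remaining candidate with the largest claim $v'$ and run it $\lfloor T_1/T_0\rfloor$ times in succession from the current point.
Measure the minibatch loss at the old and new points with $B=\lceil\sqrt N\rceil$.
If the measured loss has been multiplied by at most $e^{-2v'T_1}$, accept the new point.
Otherwise, keep the old point and discard the candidate.
Stop if no candidate remains or if the budget would be exceeded.
The latter does not happen when $T$, and then $N$, is large.

Let $0<v<v_1<v_2<V(n,s)$ with $v_1$ rational.
By the proof of Theorem \ref{thm:main}(ii), some candidate with claim $v_1$ multiplies the expected loss by at most $e^{-2v_2T_0}$ per run, for all large $N$.
For large $T$, this candidate is on the list.

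Each measured loss is the true loss times $\chi^2/B$, where $\chi^2$ is chi-squared with $B$ degrees of freedom.
So all $2P$ measurements are correct within a factor of two with probability tending to one as $N\to\infty$.
By Markov's inequality, the probability that this happens and the good candidate is nevertheless discarded is at most $4P\exp\{2v_1T_1-2v_2(T_1-T_0)\}$, which tends to zero as $T\to\infty$.

Outside these failure events, at least $P-\log T$ phases are accepted, and each of them multiplies $f$ by at most $4e^{-2v_1T_1}$.
For large $T$, the product is at most $e^{-2vT}$.
\end{proof}

\section{Proof of Theorem \ref{thm:k}}\label{apx:k}
Put $L:=\log\kappa$, so that $kL=\frac29\Lambda^3$.
The hypotheses say that $\Lambda=o(k)$ and $\Lambda=o(L)$.
Consequently, $k=o(\Lambda^2)$, $L=o(\Lambda^2)$, and $k/L=o(\Lambda)$.
Fix $\delta\in(0,1/2)$ with $1/\delta$ an integer.
The $o$ and $O$ terms below may depend on $\delta$ but not on the spectrum.
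In both parts, we let $\delta\to0$ at the end.

\begin{proof}[Proof of (i)]
After adding points if necessary, $S\subset\{\lambda_1<\dots<\lambda_k\}\subset[1,\kappa]$.
Put
\[
x_i:=\log\lambda_i,\quad\tau_i:=\frac12\Bigl(\frac ik+\frac{x_i}L\Bigr),\quad\ell(\tau):=\frac\Lambda2(1+\delta-\tau)^{2/3},\quad\ell_i:=\ell(\tau_i).
\]
Each $\ell_i$ is of order $\Lambda$.
Let $u$ be the Green function, with pole at infinity, of the complement of the discs $|z-\lambda_i|\le\lambda_ie^{-\ell_i}$.
Extend it by zero and scale it so that $u(0)=1$.
Then $u$ is admissible, and $\mu_u$ lies on the boundary of the union of the discs.
Split $\mu_u$ into $k$ parts so that the $i$-th part lies in the $i$-th disc, and let $m_i$ be the mass of that part.
Define
\[
G(x):=1+\sum_im_i\log(1+e^{x-x_i}),\qquad y:=G'/G .
\]
Since $0\le G''\le G'\le G$, we have $0\le y\le1$ and $y'\le y$.

\emph{Step 1: comparison of $G$ and $u$.}
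We have $u(z)=1+\int\log|1-z/w|\,d\mu_u(w)$, and $1/w=(1+o(1))/\lambda_i$ on the $i$-th disc.
The concavity of $t\mapsto\log(1+t)$ therefore gives
\[
\max_{|z|\le e^x}u(z)\le(1+o(1))G(x),\qquad u(-e^x)\ge(1-o(1))G(x).
\]
The function $u$ is positive and harmonic in the half-plane $\Rea z<1/2$ and in the sector $|\arg(-z)|<3\pi/4$.
The map $z\mapsto(-z)^{2/3}$ sends this sector onto a half-plane.
Harnack's inequality in the two domains gives $u(-1)\le3$ and $u(-e^{x+a})\le e^{2a/3}u(-e^x)$ for $a\ge0$.
Hence
\begin{equation}\label{eq:harnack}
G(0)\le4,\qquad G(x+a)\le2e^{2a/3}G(x)\quad(a\ge0).
\end{equation}
By Jensen's formula, the mean of $u$ on $|z-\lambda_i|=\lambda_i/\Lambda$ is at least $m_i(\ell_i-\log\Lambda)$.
It is also at most $(1+o(1))G(x_i)$, so
\begin{equation}\label{eq:mi}
m_i\le(1+o(1))G(x_i)/\ell_i .
\end{equation}

\emph{Step 2: growth on an interval.}
We claim that, uniformly for $0\le a\le b\le L$,
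\begin{equation}\label{eq:growth}
\log\frac{G(b)}{G(a)}\le\Bigl((b-a)\sum_{a<x_i<b}\frac1{\ell_i}\Bigr)^{1/2}+o(\Lambda).
\end{equation}
For $\eta\in(0,1]$, put $\theta_\eta(t):=1$ if $t\le0$ and $\theta_\eta(t):=\min\{\exp(\eta e^t),2e^{2t/3}\}$ if $t>0$.
If $y(x)\le\eta$, then $y'\le y$ and \eqref{eq:harnack} give $G(x+t)\le\theta_\eta(t)G(x)$ for all $t$.
Let $\phi_\eta(t):=\theta_\eta(t)e^t/(1+e^t)^2$.
Then $\phi_\eta(t)\le2e^{-|t|/3}$, and $\int\phi_\eta\to1$ as $\eta\to0$.
By \eqref{eq:mi},
\begin{equation}\label{eq:riccati}
y'(x)+y(x)^2=\frac{G''(x)}{G(x)}\le(1+o(1))\sum_i\frac{\phi_\eta(x_i-x)}{\ell_i}\qquad\text{whenever }y(x)\le\eta .
\end{equation}
Taking $\eta=1$ and integrating gives $\int_0^Ly^2=O(k/\Lambda)$.
Now take $\eta:=\sqrt k/\Lambda=o(1)$.
The set where $y\ge\eta$ contributes $O(k/(\eta\Lambda))=o(\Lambda)$ to $\int_a^by$.
The points within $\sqrt\Lambda$ of $a$ or $b$ also contribute $o(\Lambda)$.

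Let $J$ be the rest of $[a,b]$.
The integral $\int_Jy'$ is an increment of $\min\{y,\eta\}$, so it is at least $-1$.
Every $x_i\notin(a,b)$ is at distance at least $\sqrt\Lambda$ from $J$.
Integrating \eqref{eq:riccati} over $J$ therefore gives
\[
\int_Jy^2\le\sum_{a<x_i<b}\frac1{\ell_i}+o(k/\Lambda).
\]
Since $Lk/\Lambda=O(\Lambda^2)$, the Cauchy--Schwarz inequality proves \eqref{eq:growth}.

\emph{Step 3: the total growth.}
Consider the staircase path in $[0,L]\times[0,k]$ that starts at the origin, moves to the right, and climbs one unit at each $x_i$.
Parametrize its point $(x,j)$ by $\tau=\frac12(x/L+j/k)$.
Divide $[0,\tau_i]$ into $1/\delta$ equal pieces.

Suppose that a piece $[\tau',\tau'']$ has horizontal extent $[a,b]$ and height $h$.
At most $h$ of the points $x_j$ lie in $(a,b)$, and each of them satisfies $\ell_j\ge\ell(\tau'')\ge\frac\Lambda2(1-\tau')^{2/3}$.
The inequality of arithmetic and geometric means gives $\sqrt{(b-a)h}\le\sqrt{kL}(\tau''-\tau')$.
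Summing \eqref{eq:growth} over the pieces, we obtain
\[
\log G(x_i)\le\sqrt{\frac{2kL}\Lambda}\int_0^{\tau_i}\frac{d\tau}{(1-\tau)^{1/3}}+o(\Lambda)=\Lambda\bigl(1-(1-\tau_i)^{2/3}\bigr)+o(\Lambda).
\]
Hence $G(x_i)e^{2\ell_i}\le\exp\{(1+\delta^{2/3}+o(1))\Lambda\}$ for every $i$.

\emph{Step 4: the budget.}
The definition of $G$ gives $M(u)\le2G(x_k)$ and
\[
\mu_u(|w|\le2\lambda_i)\le\sum_{\lambda_j\le3\lambda_i}m_j\le4G(x_i).
\]
Since $\mu_u$ has no mass in the open discs, $E_{\lambda_i}(u)\le M(u)+4e^{2\ell_i}G(x_i)$.
So both $M(u)$ and $E(u)$ are at most $\exp\{(1+\delta^{2/3}+o(1))\Lambda\}$.

Apply \eqref{eq:finite}, with its parameter $\delta$ equal to one, to $C_3Lu$, where $C_3$ is a large absolute constant.
We can take $2\varepsilon=e^{-\Lambda}$, so eventually $\Theta\le\kappa^2$ and the right side of \eqref{eq:finite} is at most $1/2$.
Since $\log L=o(\Lambda)$, part (i) follows.
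\end{proof}

\begin{proof}[Proof of (ii)]
Put $h:=L/k$ and $\lambda_i:=e^{ih}$.
Then $E(u)=\int F\,d\mu_u$, where $F(w):=k^{-1}\sum_i\lambda_i^2|w-\lambda_i|^{-2}$.
Put $\theta:=1-\delta$ and
\[
a(t):=\theta\Lambda(1+\delta-t/k)^{2/3},\qquad\alpha_i:=e^{a(i)},\qquad\Phi(w):=\sum_i\alpha_i\log\Bigl|\frac w{w-\lambda_i}\Bigr| .
\]
On $[0,k]$, the function $a$ is of order $\Lambda$ and satisfies $a\,(a')^2=2\theta^3h$.
Moreover, $|a'|$ is of order $\Lambda/k$, which is both $o(1)$ and $o(h)$.
We will bound $\Phi$ pointwise in terms of $F$.

Let $x:=\log|w|$, let $jh$ be a point of $\{h,2h,\dots,kh\}$ nearest to $x$, and put $t:=|w-\lambda_j|/\lambda_j$.
The $j$-th term of $\Phi$ is at most
\[
\alpha_j\log\Bigl(\sqrt{\alpha_j}+\frac1t\Bigr)\le\frac{\alpha_ja(j)}2+\frac{\sqrt{\alpha_j}}t\le\frac{\alpha_j(a(j)+1)}2+\frac k2F(w).
\]
For $i\ne j$, with $\psi(v):=-\log(1-e^{-v})$, we have
\[
\log\Bigl|\frac w{w-\lambda_i}\Bigr|\le-\max\{ih-x,0\}+\psi(|ih-x|).
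\]
Here $|ih-x|\ge|i-j|h/2$ and $\alpha_i\le\alpha_je^{|i-j|h/4}$.
The function $e^{v/2}\psi(v)$ is decreasing and integrable on $(0,\infty)$.
So the terms with $\psi$ contribute $O(\alpha_j/h)=o(\Lambda)\alpha_j$ to $\Phi$.

Suppose that $j\le(1-\delta)k$.
On $[j,j+k/\sqrt\Lambda]$, the derivative $a'$ changes by a factor $1+o(1)$.
Therefore,
\begin{align*}
\sum_{i>j}\alpha_i(ih-x)&\ge\alpha_jh\sum_{1\le l\le k/\sqrt\Lambda}\Bigl(l-\frac12\Bigr)e^{-(1+o(1))|a'(j)|l}\\
&=(1-o(1))\frac{\alpha_jh}{a'(j)^2}=(1-o(1))\frac{\alpha_ja(j)}{2\theta^3}.
\end{align*}
Since $\theta<1$, this eventually exceeds $\alpha_j(a(j)/2+o(\Lambda))$, and so $\Phi(w)\le kF(w)/2$.
If $j>(1-\delta)k$, then $\alpha_j\le\alpha_*:=\exp\{(2\delta)^{2/3}\Lambda\}$.
In both cases,
\begin{equation}\label{eq:Phi}
\Phi(w)\le\frac k2F(w)+O(\Lambda)\alpha_* .
\end{equation}

It remains to remove the constant term.
The sequence $\alpha_i\lambda_i$ is increasing, so $Y:=\sum_i\alpha_i\lambda_i\le k\alpha_*\kappa$.
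Put $\tilde\Phi(w):=\Phi(w)-Y\Rea\frac1{w-\kappa}$.
For $|w|\le2\kappa$, both $1$ and $\kappa/|w-\kappa|$ are $O(kF(w))$, and we use \eqref{eq:Phi}.
For $|w|>2\kappa$, we use
\[
\log\Bigl|\frac w{w-\lambda_i}\Bigr|-\Rea\frac{\lambda_i}{w-\kappa}=O\Bigl(\frac{\lambda_i\kappa}{|w|^2}\Bigr),\qquad\frac{\kappa^2}{|w|^2}=O(kF(w)).
\]
In both regions, $\tilde\Phi\le O(k^2\Lambda)\alpha_*F$.
By \eqref{eq:flat}, every admissible $u$ satisfies
\[
e^{\theta\Lambda}u(0)\le u(0)\sum_i\alpha_i=\int\tilde\Phi\,d\mu_u\le O(k^2\Lambda)\alpha_*E(u).
\]
Thus $V(n,s)\le s\exp\{-(1-\delta-(2\delta)^{2/3}-o(1))\Lambda\}$.
The last assertion of (ii) follows from Theorem \ref{thm:main}(i).
\end{proof}

\section{Proof of Theorem \ref{thm:sqrt}}\label{apx:sqrt}
\begin{proof}
Put $\gamma:=\frac12+\frac1{4\log(4\kappa)}<1$.
Off the segment $[\frac12,2\kappa]$, use the principal branch to define
\[
\zeta(z):=\Bigl(\frac{1/2-z}{2\kappa-z}\Bigr)^\gamma,\qquad u(z):=\log^+\Bigl|\frac{1+\zeta(z)}{1-\zeta(z)}\Bigr|,
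\]
and set $u:=0$ on the segment.
This is the Green function of the exterior of a lens with vertices $1/2$ and $2\kappa$.
It is admissible, $M(u)=1$, and $u(0)\ge2(4\kappa)^{-\gamma}\ge c_0\kappa^{-1/2}$.

Fix $\lambda\in[1,\kappa]$ and let $|z-\lambda|=t\lambda$.
For $t\le1/4$ and $z$ off the segment,
\[
|\zeta|\le2\sqrt{\lambda/\kappa},\qquad|\arg\zeta|\ge\max\Bigl\{\frac\pi3,\ \frac\pi2+\frac\pi{4\log(4\kappa)}-Ct\Bigr\}.
\]
We also have $u\le2\max\{\Rea\zeta,0\}/|1-\zeta|^2$.
Hence $u=0$ for $t\le c_0/\log(4\kappa)$, and $u\le Ct\sqrt{\lambda/\kappa}$ for $t\le1/4$.
The last bound also holds for $t>1/4$, because $u$ is at most the Green function of the segment, which is at most $C\sqrt{t\lambda/\kappa}$.

By \eqref{eq:area},
\[
E_\lambda(u)\le C\sqrt{\lambda/\kappa}\int_{c_0/\log(4\kappa)}^\infty\frac{dt}{t^2}\le C\log(4\kappa)\sqrt{\lambda/\kappa}.
\]
Integrating with respect to $\nu$ and using $\min\{n,s/E(u)\}\,u$ in \eqref{eq:V} proves the theorem.
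\end{proof}

\end{document}
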